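# How Accurate Can a Fast Bootstrap Be? A Quadratic Law for Just-Identified Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast bootstrap methods evaluate the individual moment indicators, and possibly some of their derivatives, at the point estimate only. We study how much coverage accuracy this information allows. We consider just-identified models, and confidence regions for the whole parameter that agree with the Wald region to first order. With $d$ derivatives and $T$ observations, no procedure has coverage error $o(T^{-(2d+1)^2})$ throughout an explicit family of i.i.d. Gaussian models, even if it inverts the sample moment function exactly. Conversely, for $d\ge4$, we construct a randomized convex region with error $O(T^{-d^2/8})$. This rate holds for geometrically strongly mixing data and smooth indicators with moments of all orders, without a Cramér condition. The optimal exponent is therefore quadratic in the number of derivatives, whereas Taylor approximation gives a linear one.

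## 1. Introduction

When a model is expensive to evaluate, one would like to compute its moment indicators once, at the estimate $\hat\beta$, and base all inference on them. The score bootstrap of Kline and Santos (2012) and the fast resampling of Armstrong et al. (2014) follow this plan, as does the unrestricted dependent wild bootstrap of Nishi and Yamagata (2026). La Vecchia, Moor and Scaillet (2020), henceforth LMS, seek to combine it with higher-order accuracy. Their Fast Moving-average Bootstrap (FMB) resamples smoothed indicators computed at $\hat\beta$ and then inverts the sample moment function, in the spirit of Hu and Kalbfleisch (2000). To obtain connected regions, they replace the criterion by a cubic polynomial built from derivatives at the same point.

In this paper, we ask how far that plan can be taken. We give a procedure the entire sample moment function and the first $d$ derivatives of every indicator at $\hat\beta$. We allow any smoothing, resampling or analytic correction.

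Taylor's formula suggests that each derivative is worth a factor $T^{-1/2}$ in coverage error. For regions for the whole parameter of a smooth just-identified model with geometrically mixing data, this is far too pessimistic. Among regions that agree with the Wald region to first order, and for $d\geq4$, the best exponent lies between $d^2/8$ and $(2d+1)^2$. An error $O(T^{-A})$ thus needs a number of derivatives of order $\sqrt A$, and that many suffice.

Existing refinements are of two kinds. The first evaluates the model again for each resample. It includes the block bootstrap (Götze and Künsch, 1996; Inoue and Shintani, 2006), the $k$-step bootstrap (Davidson and MacKinnon, 1999; Andrews, 2002), and the studentized cheap bootstrap of He et al. (2026), which reaches $O(T^{-2})$ for two-sided intervals with i.i.d. data. The second kind expands at the estimate. It includes inverted Edgeworth expansions (Hall, 1983; Withers, 1983; see Lahiri, 2010, for expansions under dependence) and the higher-order infinitesimal jackknife (Giordano et al., 2019). These use a new derivative for each new power of $T^{-1/2}$. To our knowledge, neither an exponent superlinear in $d$ nor a limit valid for every $d$ and all procedures was known.

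Our construction borrows several ideas. Deleting a neighbourhood to obtain a mean-zero statistic is due to Stein (1972), and we solve the Stein equation as in Barbour (1990). Randomized confidence limits appear in Stevens (1950). Multiplying independent copies to raise a small bias to a power is the principle behind higher-order influence functions (Robins et al., 2008) and higher-order orthogonal moments (Bonhomme et al., 2026). We also use a form of the Lagrange expansion (Good, 1960). The new step is a division algorithm, analogous to Weierstrass division, that removes the unobserved derivatives.

Section 2 defines the class of procedures and presents the construction. Section 3 lists the assumptions and results. Section 4 discusses implementation and scope. The proofs are in the appendix.

## 2. Methodology

### 2.1. Inference from a single evaluation point

Let $\{\mathbb X_t\}$ be stationary and observed for $t=1,\dots,T$. The moment indicators $g_t(\beta)=g(\mathbb X_t,\beta)\in\mathbb R^p$, with $\beta\in\mathbb R^p$, satisfy $\mathbb E g_t(\beta_0)=0$. The estimate $\hat\beta$ is a zero of $\bar g=T^{-1}\sum_t g_t$. We write
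$$H_0=\mathbb E\,\partial g_t(\beta_0)/\partial\beta^\top,\qquad \Omega=\sum_{h\in\mathbb Z}\mathbb E\,g_0(\beta_0)g_h(\beta_0)^\top,\qquad \epsilon=T^{-1/2}.$$

A confidence set $\mathcal C_T$ has **depth $d$** if it is a measurable function of
$$\hat\beta,\qquad \text{the function }\bar g(\cdot),\qquad \{\partial^jg_t(\hat\beta):|j|\le d,\ 1\le t\le T\},\tag{1}$$
and of random numbers independent of the data. For a fixed $\alpha\in(0,1)$, its coverage error is $R_T=\mathbb P[\beta_0\in\mathcal C_T]-(1-\alpha)$.

A coin toss between $\emptyset$ and $\mathbb R^p$ has exact coverage, so some requirement is needed. Put $\varrho(z)=\|z\|^2$ for two-sided regions. For upper confidence bounds, we take $p=1$, $H_0>0$, $\alpha\ne1/2$ and $\varrho(z)=z$. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\varrho(\mathsf N)$, where $\mathsf N\sim N(0,I_p)$. We call $\mathcal C_T$ **regular** if
$$\mathbb I\{\beta_0\in\mathcal C_T\}-\mathbb I\{\varrho(\Omega^{-1/2}T^{1/2}\bar g(\beta_0))\le c_\alpha\}\to0\quad\text{in probability}.\tag{2}$$
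This says that $\mathcal C_T$ agrees to first order with the Wald procedure. Unless stated otherwise, our results cover both choices of $\varrho$.

### 2.2. The idea in a univariate example

This subsection is informal. Let $g_t(\beta)=m(\beta)+\varepsilon_t$, with i.i.d. standard normal errors and $m$ unknown. For a fixed point $\gamma$, put $x=T^{1/2}\bar g(\gamma)$. Let $y$ be the Taylor extrapolation of degree $s$ of $T^{1/2}\bar g$ from $\gamma$ to the hypothesized value $b$.

If $b=\beta_0$ and $\gamma-b=O(\epsilon)$, then $r=\mathbb Ey$ is $O(\epsilon^s)$. The variables $x$ and $y$ share the same noise. Gaussian integration by parts therefore gives
$$\mathbb E[\mathcal D^{a+1}F(x,y)]=r^{a+1}\,\mathbb E[F(x,y)],\qquad \mathcal D=y-\partial_y-\partial_x.$$

An exact test of $b$ can be expanded in derivatives of all orders at $\hat\beta$. Since $\hat\beta$ is the point where $x=0$, a derivative of order $k$ corresponds to an integral over $\gamma$ against $\partial_x^k\delta(x)$. Divide $\partial_x^k$ by $\mathcal D^{a+1}$, as polynomials in $\partial_x$. The remainder has degree at most $a$, so it needs only about $s+a$ derivatives. Dropping the quotient changes the expectation by $O(\epsilon^{s(a+1)})$. The costs $s$ and $a$ add, while their effects on the exponent multiply.

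### 2.3. Multivariate parameter and dependent data

Fix $d\ge4$ and put
$$s=\lfloor d/2\rfloor,\qquad a=d-s-1,\qquad N=d^2,\qquad B=\lceil\log^2T\rceil,\qquad \eta=1/\log T.$$
For a hypothesized value $b$, define the following functions of a base point $\gamma$:
$$u_t=\sum_{|j|\le s}\partial^jg_t(\gamma)\frac{(b-\gamma)^j}{j!},\qquad x=\epsilon\sum_tg_t(\gamma),\qquad y=\epsilon\sum_tu_t,$$
$$\hat\Omega=T^{-1}\sum_{|t-t'|\le B}u_tu_{t'}^\top,\qquad \tilde\Omega=T^{-1}\sum_{|t-t'|\le B}u_t\,g_{t'}(\gamma)^\top.$$
For a statistic $F$ at a given $\gamma$, let $F^{[t]}$ be its value after setting $g_{t'}\equiv0$ for $|t'-t|\le B$. Up to scale, $x-x^{[t]}$ is the smoothed indicator of LMS with the truncated kernel. The counterpart of $\mathcal D$ is
$$\mathcal D_iF=\epsilon\sum_tu_{t,i}\,F^{[t]},\qquad i=1,\dots,p.\tag{3}$$
For $\mathbf i=(i_0,\dots,i_a)$, we write $\mathcal D_{\mathbf i}=\mathcal D_{i_0}\cdots\mathcal D_{i_a}$.

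Next, we smooth the acceptance region. Let $\psi=\ell\circ\varrho$, where $\ell(v)=\frac12-\frac1\pi\arctan\frac{v-c}{\eta}$ and $c$ solves $\mathbb E\psi(\mathsf N)=1-\alpha$. Then $c\to c_\alpha$. For a positive definite matrix $S$, put
$$f(y,S)=S^{-1/2}\int_0^1\mathbb E\,\nabla\psi\big(\tau S^{-1/2}y+\sqrt{1-\tau^2}\,\mathsf N\big)\,d\tau.$$
Differentiating $\mathbb E\psi(\tau S^{-1/2}y+\sqrt{1-\tau^2}\,\mathsf N)$ in $\tau$ and integrating by parts gives
$$y^\top f-\sum_{i,l}S_{il}\,\partial_{y_l}f_i=\psi(S^{-1/2}y)-(1-\alpha).\tag{4}$$
We apply smooth cutoffs to $\hat\Omega^{-1/2}$ and $\tilde\Omega^{-1}$, so that each derivative of these matrix functions is bounded by a power of $\log T$. The cutoffs are inactive when the eigenvalues of $\hat\Omega$ and the singular values of $\tilde\Omega$ lie in $[\eta,1/\eta]$.

**Algorithm 1.** Steps 1–3 are symbolic and do not use the data.

1. Form $Z=\sum_i\mathcal D_if_i(y,\hat\Omega)$ and its expansion $Z_N$ in (A.8).
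2. Form the Lagrange expansion $F$ in (A.10), which represents $Z_N(b)-Z_N(\hat\beta)$.
3. Divide $F$ by the operators $\mathcal D_{\mathbf i}$ as in Lemma 10. Keep the coefficients $(G_k)_{|k|\le a}$ of the remainder.
4. With $\partial_x=\epsilon(\partial\bar g)^{-\top}\partial_\gamma$, compute
$$\Psi(b)=1-\alpha+Z_N(\hat\beta)+\epsilon\sum_{|k|\le a}(-\partial_x)^k\frac{G_k}{\det\partial\bar g}\bigg|_{\gamma=\hat\beta}.\tag{5}$$
5. Draw $U$ uniformly on $(0,1)$. Return the convex hull of $\{b:\|b-\hat\beta\|\le\epsilon T^\lambda,\ \Psi(b)\ge U\}$. For an upper bound, extend this set to $-\infty$.

Here $\lambda>0$ is a small constant that depends only on $d$ and $p$. If (5) is undefined, we return $\{\hat\beta\}$. The $G_k$ involve derivatives of the $g_t$ up to order $s+1$, so the depth is $s+1+a=d$.

## 3. Theory

**Assumption 1.** $\{\mathbb X_t\}$ is strictly stationary. Its strong mixing coefficient at lag $h$ is at most $\delta^{-1}e^{-\delta h}$ for some $\delta>0$.

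**Assumption 2.** Each $g_t$ is infinitely differentiable on a closed ball $\mathcal N$ around $\beta_0$, and $\mathbb E\sup_{\mathcal N}\|\partial^jg_t\|^q<\infty$ for all $j$ and $q$.

**Assumption 3.** $\mathbb Eg_t(\beta_0)=0$, $H_0$ is invertible, and $\Omega$ is positive definite.

**Assumption 4.** For all $\delta,A>0$, we have $\bar g(\hat\beta)=0$ and $\|\hat\beta-\beta_0\|\le T^{-1/2+\delta}$ with probability $1-O(T^{-A})$.

Under Assumptions 1–3 such a root exists, and Assumption 4 says that the estimator selects it. The data may be discrete.

For the lower bound, let $X_t=(X_{t0},\dots,X_{tn})$ be i.i.d. $N(m,\Sigma)$ with $\Sigma$ positive definite, and take
$$g_t(\beta)=\sum_{k=0}^nX_{tk}\beta^k,\qquad\beta\in[-1,1],\qquad m_0=0,\qquad m_1>\sum_{k\ge2}k|m_k|.\tag{6}$$
Then $\beta_0=0$, and we let $\hat\beta$ minimize $|\bar g|$. If $p>1$, we use (6) for the first coordinate and append the indicators $\beta_i+\mathsf N_{ti}$, $i\ge2$, with independent standard normal errors. Assumptions 1–4 hold in these models. Let $\Theta_n$ be the open set of the free parameters $\vartheta=(m_1,\dots,m_n,\Sigma)$ when $\Sigma_{0k}=0$ for all $k\ge1$.

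**Theorem 1.** *Let $d\ge0$, $\kappa=(2d+1)^2$ and $n=\kappa+2d+2$. Let $\mathcal C_T$ have depth $d$ and be regular at each $\vartheta\in\Theta_n$. Then, for every closed ball $O\subset\Theta_n$ of positive radius,*
$$\liminf_{T\to\infty}\,T^{\kappa}\int_O|R_T(\vartheta)|\,d\vartheta>0.\tag{7}$$
*Moreover, $\limsup_TT^\kappa|R_T(\vartheta)|>0$ on a dense set of fixed parameter values.*

The procedure may know that the data come from (6). It need not be continuous or equivariant, and it need not admit an Edgeworth expansion.

**Theorem 2.** *Let $d\ge4$. Under Assumptions 1–4, the region of Algorithm 1 is convex, regular and of depth $d$, and*
$$R_T=O\big(T^{-d^2/8}\big).$$

**Corollary 3.** *Fix $p$ and $A\ge1$. Let $d(A)$ be the smallest depth of a procedure that is regular and has $R_T=O(T^{-A})$ in every model satisfying Assumptions 1–4. Then*
$$\tfrac12(\sqrt A-1)\le d(A)\le\max\{4,\lceil\sqrt{8A}\,\rceil\}.$$

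The corollary follows directly from the two theorems.

FMB has depth zero, except that its sample moment function is tapered at the ends of the sample. The next result allows for this.

**Proposition 4.** *Take $p=n=1$ in (6), with $\Sigma_{01}$ unrestricted. In (1) and in the definition of $\hat\beta$, replace $\bar g$ by $\sum_t\omega_tg_t$, for nonrandom weights with $\sum_t\omega_t=1$ and $T\sum_t\omega_t^2\to1$. For regular procedures of depth zero, both conclusions of Theorem 1 hold on this family, with $\kappa=1$ for two-sided regions and $\kappa=1/2$ for upper bounds.*

The weights induced by the kernels of LMS satisfy these conditions. As long as FMB remains regular, no change of bandwidth, variance estimator or resampling scheme takes its two-sided error below order $T^{-1}$ throughout this family.

For the same reason, the $o(T^{-1/2})$ one-sided coverage error that LMS infer from their Theorem 4(i) cannot hold throughout this family. Their leading Edgeworth term treats the variance estimator as if it were evaluated at $\beta_0$. Evaluating it at $\hat\beta$ matters at order $T^{-1/2}$ when $\Sigma_{01}\neq0$.

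Finally, the barrier disappears if a second evaluation point is allowed.

**Proposition 5.** *Under Assumptions 1–4, for every $A$ there is a regular convex region with $R_T=O(T^{-A})$ that uses only the $g_t$ and their first derivatives, at $\hat\beta$ and at one randomly drawn point.*

## 4. Implementation aspects and scope

Algorithm 1 needs no resampling, and it does not evaluate $\bar g$ away from $\hat\beta$. Given the derivatives, $O(T\log^CT)$ operations produce the averages that enter (5), where $C$ depends on $d$ and $p$. The symbolic expressions grow quickly with $d$, and the randomization vanishes slowly. The region may also be empty, with probability tending to zero. We use the algorithm to establish what is attainable and make no claim about moderate samples.

We determine the order of the optimal exponent but not its leading constant, for which our bounds are $1/8$ and $4$. We do not treat over-identified models or exact inference on a subvector. The division step uses that the hypothesis specifies all of $\beta$.

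## Appendix: Proofs

Appendices A.1 and A.2 prove the lower bounds. We find a differential operator in $\vartheta$ that maps the coverage error to a quantity whose nonzero leading term is fixed by regularity alone. Appendices A.3–A.5 prove Theorem 2, and A.6 proves Proposition 5. The constant $C$ may change from line to line.

### A.1. Proof of Theorem 1

Put $x=T^{-1}\sum_tX_t$, $y=T^{1/2}x_0$ and $v=\Sigma_{00}$. This notation is local to A.1 and A.2. Let $p_\vartheta$ be the density of $x$. We identify polynomials of degree at most $n$ with their coefficient vectors, with basis $e_0,\dots,e_n$. The indicators appended when $p>1$ have a known law, so we treat them as auxiliary random numbers.

Choose a compact neighbourhood $\mathcal U$ of $\{m:\vartheta\in O\}$ such that, for $x\in\mathcal U$, $\bar g'$ is bounded below by a positive constant and $\bar g(\hat\beta)=0$. On $\mathcal U$ we have $|\hat\beta|\asymp|x_0|$. Also, $\mathbb P[x\notin\mathcal U]\le Ce^{-T/C}$ uniformly on $O$.

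Let $V$ be the $(n+1)\times(d+1)$ matrix with entries $V_{ki}=\partial^i\beta^k|_{\hat\beta}$. It has full column rank. The information (1) consists of $x$ and the vectors $V^\top(X_t-x)$. Given $x$, these vectors are equivalent to $T-1$ independent $N(0,J)$ vectors, where $J=V^\top\Sigma V$. Therefore
$$w:=\mathbb I\{x\in\mathcal U\}\big(\mathbb P[0\in\mathcal C_T\mid x]-(1-\alpha)\big)=w_T(x,J),\qquad \mathbb Ew=R_T+O(e^{-T/C}).$$
For fixed $T$, $w$ is smooth in $J$, with derivatives bounded on $\mathcal U\times O$. This justifies the differentiations below.

By (2), $w-\bar w(y/\sqrt v)\to0$ in probability at each $\vartheta$, where
$$\bar w(z)=\mathbb P[\varrho(z,\mathsf N_2,\dots,\mathsf N_p)\le c_\alpha]-(1-\alpha).$$
With $\phi$ the standard normal density, put
$$\lambda_j(v)=-\tfrac12v^{j/2-1}\int z^{j+1}\phi(z)\,d\bar w(z).$$
In the two-sided case, $\bar w$ is nonincreasing in $|z|$ and nonconstant, so $\lambda_j>0$ for even $j$. In the one-sided case, $\lambda_j=\frac12v^{j/2-1}c_\alpha^{j+1}\phi(c_\alpha)\ne0$.

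For a symmetric matrix $\Gamma$, let $D_\Gamma w$ be the derivative of $w$ in $\Sigma$ along $\Gamma$, with $x$ held fixed.

**Lemma 6.** *Let $\Gamma(x)$ satisfy $\Gamma_{0k}=0$ for $k\ge1$. Suppose that $T^{j/2}\Gamma(x)-\mu y^je_0e_0^\top\to0$ in $L^2$ on $\{x\in\mathcal U\}$, uniformly on $O$, where $\mu$ is a continuous function of $m$. Then, for every smooth $\chi$ supported in the interior of $O$,*
$$T^{j/2}\int\chi\,\mathbb E[D_{\Gamma(x)}w]\,d\vartheta\to\int\chi\,\mu\,\lambda_j(v)\,d\vartheta.$$

*Proof.* Integrate by parts in $\Sigma$ for fixed $x$. The left side becomes $-T^{j/2}\iint w\,\partial_{\Gamma(x)}(\chi p_\vartheta)\,dx\,d\vartheta$. The scores of $p_\vartheta$ in $\Sigma$ are $O(1+T\|x-m\|^2)$, hence bounded in every $L^q$. Since $|w|\le1$, we may replace $T^{j/2}\Gamma$ by $\mu y^je_0e_0^\top$. By dominated convergence, we may then replace $w$ by $\bar w(y/\sqrt v)$.

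Let $I(v,v')=\mathbb E[y^j\bar w(y/\sqrt{v'})]$ for $y\sim N(0,v)$. The limit is
$$-\int\mu\{\partial_v\chi\,I(v,v)+\chi\,\partial_1I(v,v)\}\,d\vartheta=\int\mu\chi\,\partial_2I(v,v)\,d\vartheta,$$
and $\partial_2I(v,v)=\lambda_j(v)$. ∎

Write $D_{kl}$ for $D_\Gamma$ with $\Gamma=(e_ke_l^\top+e_le_k^\top)/2$, and put $\nu=2d+1$. Call a polynomial $P$ in $x_1,\dots,x_n$, $y^2$ and the $D_{kl}$ *controlled* if $\mathbb E[Pw]=\mathcal L_T\,\mathbb E[w]$. Here $\mathcal L_T$ is a linear differential operator on $\Theta_n$, of fixed order, whose coefficients are polynomials in $\vartheta$ and $1/T$. Integration by parts then gives
$$\Big|\int\chi\,\mathbb E[Pw]\,d\vartheta\Big|\le C\int_O|R_T|\,d\vartheta+Ce^{-T/C}.\tag{A.1}$$

**Lemma 7.** *Let $Q$ be a polynomial in $x_1,\dots,x_n$. Then $Q\,y^{2i}D_{00}^{\,j}D_{kl}$ is controlled whenever $\min(k,l)>(i+j)\nu$.*

*Proof.* Let $\partial_{kl}$ be the derivative on $\Theta_n$ in the direction that defines $D_{kl}$. Differentiating the Gaussian density gives, for $k,l\ge1$,
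$$\mathbb E[x_kPw]=\Big(m_k+T^{-1}\sum_{h\ge1}\Sigma_{kh}\partial_{m_h}\Big)\mathbb E[Pw],$$
$$\mathbb E[D_{kl}Pw]=\Big(\partial_{kl}-\frac1{2T}\partial_{m_k}\partial_{m_l}\Big)\mathbb E[Pw],$$
$$\mathbb E[y^2Pw]=(v+2v^2\partial_v)\,\mathbb E[Pw]-2v^2\,\mathbb E[D_{00}Pw].\tag{A.2}$$
By the first two identities, every polynomial in the $x_k$ and $D_{kl}$ with positive indices is controlled.

We now eliminate $D_{00}$. Since $w$ depends on $\Sigma$ only through $J$, we have $D_{kl}=\sum_{r,r'\le d}V_{kr}V_{lr'}\nabla_{rr'}$, where the $\nabla_{rr'}$ are the symmetrized derivatives in $J$. For $r,r'\le d$ and $k\ge\nu$,
$$\sum_{h=0}^\nu(-1)^h\binom\nu hV_{hr}V_{k-h,r'}=\partial_\beta^r\partial_{\beta'}^{r'}\big[\beta'^{\,k-\nu}(\beta'-\beta)^\nu\big]_{\beta=\beta'=\hat\beta}=0,$$
because $r+r'<\nu$. With $b_h=(-1)^{h+1}\binom\nu h$, this gives $D_{0l'}D_{kl}=\sum_{h=1}^\nu b_hD_{hl'}D_{k-h,l}$ for all $l,l'$. Applying the same relation to the second indices, we get
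$$D_{00}D_{kl}=\sum_{h,h'=1}^\nu b_hb_{h'}D_{hh'}D_{k-h,l-h'}\qquad(k,l\ge\nu).$$
After $j$ applications, $D_{00}^{\,j}D_{kl}$ contains only positive indices, provided $\min(k,l)>j\nu$. This proves the case $i=0$. Induction on $i$, using (A.2), proves the rest. ∎

We next construct a controlled direction to which Lemma 6 applies. Put $k_0=2d\nu+1$, so that $k_0+2d=\kappa$, and define
$$\Pi(\beta)=\int_0^{\bar g(\beta)-x_0}u^{k_0-1}(x_0^2-u^2)^d\,du.$$
This polynomial is divisible by $\beta^{k_0}$. Its coefficients are polynomials in $x_1,\dots,x_n$ and $x_0^2$, of degree at most $d$ in $x_0^2$. Its derivative is divisible by $\bar g(\beta)^d$. Hence, with $c_0=\int_0^1u^{k_0-1}(1-u^2)^d\,du>0$,
$$\Pi(\hat\beta)=-c_0x_0^\kappa,\qquad \Pi^{(i)}(\hat\beta)=0\quad(1\le i\le d).$$

Write $\Pi=q+\beta^{n+1}\rho(\beta)$ with $\deg q\le n$. Since $x_0^2=y^2/T$ and $k_0>2d\nu$, Lemma 7 shows that $P=\sum_{k,l}q_kq_lD_{kl}$ is controlled.

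Let $r(\beta)$ be $\beta$ times the Taylor polynomial of degree $d$ of $\beta^n\rho(\beta)$ at $\hat\beta$. Let $\tilde e(\beta)=1-(1-\beta/\hat\beta)^{d+1}$, which is defined almost surely. Both have zero constant term and degree at most $d+1$. They satisfy
$$V^\top q=-V^\top(c_0x_0^\kappa e_0+r),\qquad V^\top\tilde e=V^\top e_0,$$
$$\|r\|\le C|x_0|^{n-d},\qquad\|\tilde e\|\le C|x_0|^{-d-1}.$$
Set
$$\Gamma=c_0^2x_0^{2\kappa}e_0e_0^\top+c_0x_0^\kappa(\tilde er^\top+r\tilde e^\top)+rr^\top.$$
Then $\Gamma_{0k}=0$ for $k\ge1$, and $V^\top\Gamma V=V^\top qq^\top V$. Thus $Pw=D_\Gamma w$. Since $n=\kappa+2d+2$, we also have $\Gamma=c_0^2x_0^{2\kappa}e_0e_0^\top+O(|x_0|^{2\kappa+1})$. Lemma 6 gives
$$T^\kappa\int\chi\,\mathbb E[Pw]\,d\vartheta\to c_0^2\int\chi\,\lambda_{2\kappa}(v)\,d\vartheta.$$
For $\chi\ge0$ not identically zero, the limit is nonzero. Together with (A.1), this proves (7).

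Finally, suppose that $T^\kappa R_T\to0$ at every point of some ball. Each $R_T$ is continuous in $\vartheta$. By Baire's theorem, $\sup_TT^\kappa|R_T|$ is bounded on a smaller ball. Dominated convergence on that ball contradicts (7). ∎

### A.2. Proof of Proposition 4

Put $T'=1/\sum_t\omega_t^2$, $x=\sum_t\omega_tX_t\sim N(m,\Sigma/T')$ and $y=\sqrt{T'}x_0$. Since $T'/T\to1$, $y$ differs by $o_p(1)$ from its unweighted version.

Given $x\in\mathcal U$, the vector $(g_t(\hat\beta))_t$ is Gaussian with mean $m_1\hat\beta(\mathbf 1-T'\omega)$ and covariance $J(I-T'\omega\omega^\top)$, where $J=v+2\hat\beta\Sigma_{01}+\hat\beta^2\Sigma_{11}$. The vector $\mathbf 1-T'\omega$ is orthogonal to $\omega$ and has squared norm $T-T'$. Thus $w=w_T(x,J,m_1)$, and for $j=1,2$,
$$|\partial_{m_1}^jw|\le C\{(T-T')\hat\beta^2\}^{j/2}\to0\quad\text{in every }L^q,\text{ uniformly on }O.$$
Lemma 6 holds with the same proof.

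Let $S=e_0^\top\Sigma^{-1}\sqrt{T'}(x-m)$. The Gaussian density satisfies $\partial_{\Sigma_{11}}p_\vartheta=\partial_{m_1}^2p_\vartheta/(2T')$ and $\partial_{\Sigma_{01}}p_\vartheta=\partial_{m_0}\partial_{m_1}p_\vartheta/T'$. Integrating by parts in $m_1$, we get
$$-\int\partial_{\Sigma_{11}}\chi\;\mathbb Ew=\frac1{2T'}\int\mathbb E[\partial_{m_1}^2(\chi w)]+\int\chi\,\mathbb E[\hat\beta^2D_{00}w],$$
$$-\int\partial_{\Sigma_{01}}\chi\;\mathbb Ew=-\frac1{\sqrt{T'}}\int\mathbb E[S\,\partial_{m_1}(\chi w)]+\int\chi\,\mathbb E[2\hat\beta D_{00}w].$$
The first integral on each right side tends to zero. Indeed, the derivatives of $w$ vanish in the limit, and the law of $(y,S)$ does not depend on $m_1$.

Since $T^{1/2}\hat\beta+y/m_1\to0$ in every $L^q$, Lemma 6 applies to the last terms. Multiplied by $T$ and $T^{1/2}$ respectively, they tend to $\int\chi\lambda_2/m_1^2$ and $-2\int\chi\lambda_1/m_1$. For $\chi\ge0$ not identically zero, the first limit is nonzero, and so is the second in the one-sided case. The proof ends as in A.1. ∎

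### A.3. Probability bounds

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-\infty})$, meaning $O(T^{-A})$ for every $A$. We write $W\prec r$, or $W=O_\prec(r)$, if $|W|\le T^\delta r$ w.o.p. for every $\delta>0$. By a diagonal argument, $T^\delta$ can then be replaced by a nonrandom sequence $T^{o(1)}$. If $W\prec T^{-A}$ and $\|W\|_2=O(T^C)$, the Cauchy–Schwarz inequality gives $\mathbb E|W|\le T^{-A+o(1)}$.

We use the following moment inequality (Yokoyama, 1980; Doukhan, 1994, Section 1.4). For a centered stationary sequence with geometric strong mixing and an even integer $q$, we have $\|\sum_{t\le n}W_t\|_q\le Cn^{1/2}\|W_1\|_{q+1}$. The constant depends only on $q$ and the mixing bound.

We apply it to $g_t(\beta_0)$ and $\partial g_t(\beta_0)$. After splitting the dates into residue classes modulo $2B+1$, it also applies to $g_t(\beta_0)g_{t+h}(\beta_0)^\top$ for $|h|\le B$. With Markov's inequality and the mean value theorem, we obtain, uniformly in $\gamma,b\in\mathcal N$,
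$$\max_t\|\partial^jg_t(\gamma)\|\prec1,\qquad x(\beta_0)\prec1,\tag{A.3}$$
$$\|\partial\bar g(\gamma)-H_0\|+\|\hat\Omega-\Omega\|+\|\tilde\Omega-\Omega\|\prec\epsilon+\|\gamma-\beta_0\|+\|b-\beta_0\|.\tag{A.4}$$
In particular, the cutoffs are inactive w.o.p. on all the shrinking neighbourhoods used below.

**Lemma 8.** *Let $W=(W_1,\dots,W_J)$ have fixed dimension, with $\|W\|_q\le C_qT^C$ for all $q$. Suppose that the $W_j$ are functions of the data in time intervals that are more than $B$ apart. Let $W'$ have independent blocks with the same marginal laws. If $|\Phi(z)|+\|\nabla\Phi(z)\|\le CT^C(1+\|z\|)^C$, then $\mathbb E\Phi(W)-\mathbb E\Phi(W')=O(T^{-\infty})$, uniformly in the intervals.*

*Proof.* Fix $A$. Truncate each coordinate at $\pm T^{C+1}$ and round it to a grid of mesh $T^{-A'}$. For $A'$ large, both expectations change by $O(T^{-A})$. The rounded vector takes polynomially many values. For each of them, the joint probability and the product of the marginal probabilities differ by at most $J\delta^{-1}e^{-\delta B}=O(T^{-\infty})$. ∎

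### A.4. The division algorithm

Let $\xi_t=(\partial^jg_t(\gamma))_{|j|\le s+1}$. A *cluster* is a nonconstant monomial in the entries of the $\xi_t$ whose dates, taken in increasing order, have gaps at most $B$. A *local average* is $T^{-1}$ times a linear combination of clusters of bounded degree. The weights of this combination are polynomials in $b-\gamma$, of bounded degree, with coefficients $O(\log^CT)$. Put $Y=(y,\partial_\gamma y)$. The entries of $\epsilon x$, $\epsilon Y$, $\hat\Omega$ and $\tilde\Omega$ are local averages.

Let $\mathcal G$ be the class of statistics $\varphi_T(Y,M)$, where $M$ is a vector of local averages of fixed length and $\varphi_T$ is smooth. We require that each derivative of $\varphi_T$, of any order $j\ge0$, be bounded by $C_j\{(1+\|Y\|+\|M\|)\log T\}^{C_j}$.

Fix a smooth kernel $K$ supported in the unit ball of $\mathbb R^p$, with integral one and vanishing moments of orders $1,\dots,N$. Let $\mathcal E_n$ consist of the expressions $\sum_{|k|\le n}G_k\,\partial^kK(x)$ with $G_k\in\mathcal G$, and let $\mathcal E=\bigcup_n\mathcal E_n$.

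We write $\mathrm{Rem}_n$ for any statistic that satisfies, for every sample and $\|b-\gamma\|\le1$,
$$|\mathrm{Rem}_n|\le C\epsilon^n\{(1+\|Y\|+\max_t\|\xi_t\|)\log T\}^C.$$
Deleting a window increases this bound by at most a constant factor. Hence $\mathcal D_i\mathrm{Rem}_n=\mathrm{Rem}_{n-1}$.

**Lemma 9.** *For $G\in\mathcal G$, a multi-index $k$ and any $n\geq1$, there are $F'\in\mathcal E_{|k|}$ and $F''\in\mathcal E$ such that*
$$\mathcal D_i\{G\,\partial^kK(x)\}=-\sum_l\tilde\Omega_{il}\,G\,\partial_l\partial^kK(x)+F'+\epsilon F''+\mathrm{Rem}_n.\tag{A.5}$$

*Proof.* Write $G\,\partial^kK(x)=\Phi(x,Y,M)$. Deleting the window at $t$ subtracts $(\epsilon P_t,\epsilon P_t',\epsilon^2P_t'')$ from $(x,Y,M)$. Each entry of $P_t,P_t',P_t''$ combines $O(\log^CT)$ clusters, and each of these has a date within distance $B$ of $t$. A product of such clusters with an entry of $\xi_t$ is again a cluster. It follows that
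$$T^{-1}\sum_tu_{t,i}\,(P_t,P_t',P_t'')^j\tag{A.6}$$
is a local average for every multi-index $j$.

Expand $\Phi^{[t]}$ to order $n$ in these increments and insert the result in (3). The Taylor remainder contributes $\mathrm{Rem}_n$, and the term $j=0$ is $y_i\Phi$. Every other term is a constant times $\partial^j\Phi$, times (A.6), times $\epsilon^{|j|+j_M-1}$, where $j_M$ counts the derivatives in $M$.

Among these other terms, only the first derivatives in $x$ or $Y$ carry no factor $\epsilon$. Those in $x$ give the sum displayed in (A.5). Those in $Y$, together with $y_i\Phi$, form $F'$. ∎

**Lemma 10.** *For each $F\in\mathcal E$, there are $F_0\in\mathcal E_a$ and $F_{\mathbf i}\in\mathcal E$ such that, whenever the cutoff of $\tilde\Omega^{-1}$ is inactive,*
$$F=F_0+\sum_{\mathbf i}\mathcal D_{\mathbf i}F_{\mathbf i}+\mathrm{Rem}_N.\tag{A.7}$$
*They are obtained by finitely many symbolic operations that do not depend on the model.*

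*Proof.* Consider a term $G\,\partial^kK$ with $|k|>a$, and write $\partial^k=\partial_{l_0}\cdots\partial_{l_a}\partial^{k'}$. Put
$$F_{\mathbf i}=(-1)^{a+1}\prod_{j=0}^a(\tilde\Omega^{-1})_{l_ji_j}\;G\,\partial^{k'}K(x).$$
Apply Lemma 9 a total of $a+1$ times, with $n=N+a$. The factors $\tilde\Omega$ in the top-order term cancel against $\tilde\Omega^{-1}$, so
$$\sum_{\mathbf i}\mathcal D_{\mathbf i}F_{\mathbf i}=G\,\partial^kK(x)+F'+\epsilon F''+\mathrm{Rem}_N,\qquad F'\in\mathcal E_{|k|-1},\quad F''\in\mathcal E.$$
Induction on $|k|$ gives (A.7) with an extra term in $\epsilon\mathcal E$. We apply the same reduction to that term. After $N$ rounds, the extra term lies in $\epsilon^N\mathcal E$ and is therefore a $\mathrm{Rem}_N$. ∎

The expansion in the proof of Lemma 9 also applies without the factor $K$. It gives $Z=Z_N+\mathrm{Rem}_N$, where
$$Z_N=y^\top f(y,\hat\Omega)-\sum_{i,l}\hat\Omega_{il}\,\partial_{y_l}f_i(y,\hat\Omega)+\epsilon G^\circ,\qquad G^\circ\in\mathcal G.\tag{A.8}$$
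The statistic $Z_N$ depends only on $y$ and on local averages built from the $u_t$. Hence $\partial_\gamma Z_N$ has entries in $\mathcal G$.

### A.5. Proof of Theorem 2

In Steps 1–3 we take $b=\beta_0$. Choose a nonrandom $L=T^{o(1)}$, tending to infinity, such that $\|x(\beta_0)\|+\|\hat\beta-\beta_0\|/\epsilon\le L^{1/2}$ w.o.p. Let $\mathcal N_T$ be the ball of radius $\epsilon L$ around $\beta_0$, and put
$$\langle F\rangle=\operatorname{sgn}(\det H_0)\,\epsilon^{-p}\int_{\mathcal N_T}F(\gamma)\,d\gamma.$$

**Step 1: the kernel acts as a point mass.** Differentiating the Taylor polynomial in its base point gives
$$\partial_{\gamma_i}y=\epsilon^{-1}\sum_{|j|=s}\partial_i\partial^j\bar g(\gamma)\frac{(b-\gamma)^j}{j!},\qquad y(b)=x(b).$$
Since $s\ge2$, (A.3) shows that $Y$ and its first derivatives are $\prec1$ on $\mathcal N_T$, and that its higher derivatives are $\prec\epsilon^{-1}$. All derivatives of local averages are $\prec1$. By the chain rule, $\partial_\gamma^jG\prec\epsilon^{-|j|/2}$ on $\mathcal N_T$ for every $G\in\mathcal G$.

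For $\tau\in[0,1]$, put $x_\tau=x-\tau y$ and $\hat H_\tau=\epsilon\,\partial_\gamma x_\tau$. Uniformly in $\tau$ and $\gamma\in\mathcal N_T$, we have $\hat H_\tau=H_0+O_\prec(\epsilon)$, and all derivatives of $\hat H_\tau$ are $\prec1$. So, w.o.p., $x_\tau$ maps $\mathcal N_T$ diffeomorphically onto a set containing the unit ball. Let $\gamma_\tau$ be its zero. Then $\gamma_0=\hat\beta$ and $\gamma_1=b$.

As a function of $x_\tau$, the ratio $G/\det\hat H_\tau$ has derivatives of order $j$ that are $\prec\epsilon^{j/2}$. Change variables to $x_\tau$, integrate by parts, and use the vanishing moments of $K$. This gives, uniformly in $\tau$,
$$\langle G\,\partial^kK(x_\tau)\rangle=(-\partial_{x_\tau})^k\frac{G}{\det\hat H_\tau}\bigg|_{\gamma_\tau}+O_\prec(\epsilon^{N/2}),\tag{A.9}$$
and the main term is $\prec\epsilon^{|k|/2}$.

**Step 2: the Lagrange expansion.** Put $Q_\tau=(\partial_\gamma Z_N)^\top\operatorname{adj}(\hat H_\tau)\,y$. This is a polynomial in $\tau$ with coefficients in $\mathcal G$. Since $d\gamma_\tau/d\tau=\epsilon\hat H_\tau^{-1}y$, (A.9) with $k=0$ gives
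$$Z_N(b)-Z_N(\hat\beta)=\epsilon\int_0^1\langle Q_\tau K(x-\tau y)\rangle\,d\tau+O_\prec(\epsilon^{N/2}).$$
By (A.9) with $|k|=N$, the $N$th derivative of $\sigma\mapsto\langle Q_\tau K(x-\sigma y)\rangle$ is $\prec\epsilon^{N/2}$ on $[0,1]$. Taylor's formula at $\sigma=0$ then yields $Z_N(b)-Z_N(\hat\beta)=\epsilon\langle F\rangle+O_\prec(\epsilon^{N/2})$, where
$$F=\sum_{|k|<N}\frac{(-y)^k}{k!}\Big(\int_0^1\tau^{|k|}Q_\tau\,d\tau\Big)\partial^kK(x)\in\mathcal E.\tag{A.10}$$

Apply Lemma 10 to this $F$, and write $F_0=\sum_{|k|\le a}G_k\,\partial^kK(x)$. These are the coefficients used in Algorithm 1. By (A.9) at $\tau=0$, the sum in (5) equals $\langle F_0\rangle+O_\prec(\epsilon^{N/2})$. Therefore
$$\Psi(\beta_0)=1-\alpha+Z(\beta_0)-\epsilon\sum_{\mathbf i}\langle\mathcal D_{\mathbf i}F_{\mathbf i}\rangle+O_\prec(\epsilon^{N/2}).\tag{A.11}$$

**Step 3: expectations.** Fix a nonrandom $\gamma\in\mathcal N_T$. Iterating (3) gives
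$$\mathcal D_{\mathbf i}F_{\mathbf i}=\epsilon^{a+1}\sum u_{t_0,i_0}\cdots u_{t_a,i_a}\,F_{\mathbf i}^{[t_0]\cdots[t_a]},$$
where the sum runs over dates that are pairwise more than $B$ apart.

After deletion, at most $a+2$ stretches of data remain, and no surviving cluster meets two of them. Hence $(x,Y,M)$ is a sum of contributions of fixed dimension, one from each stretch. These stretches and the dates $t_j$ are all more than $B$ apart. By Lemma 8, the expectation of each summand equals
$$\prod_{j=0}^a\mathbb Eu_{t_j,i_j}\cdot\mathbb EF_{\mathbf i}^{[t_0]\cdots[t_a]}+O(T^{-\infty}).$$

The last expectation is at most $T^{o(1)}$ in absolute value, because $F_{\mathbf i}$ is a $\mathrm{Rem}_0$. Taylor's formula and $\mathbb Eg_t(\beta_0)=0$ give $\|\mathbb Eu_t\|\le C(\epsilon L)^{s+1}$. There are at most $T^{a+1}$ summands, so
$$|\mathbb E\langle\mathcal D_{\mathbf i}F_{\mathbf i}\rangle|\le\epsilon^{s(a+1)}T^{o(1)}.$$
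At $\gamma=\beta_0$ we have $\mathbb Eu_t=0$, and the same argument with one window gives $\mathbb EZ(\beta_0)=O(T^{-\infty})$.

**Step 4: shape of the region.** Now let $b=\hat\beta+\epsilon\zeta$ and $\gamma=\hat\beta$. The local averages, $Y$, and their derivatives $(\epsilon\partial_\gamma)^j$ are polynomials in $\zeta$ of bounded degree, with coefficients $\prec1$. By (A.3) and (A.4), the coefficients of $y-H_0\zeta$ and of $\hat\Omega-\Omega$ are $\prec\epsilon$. From (4), (5) and (A.8), we obtain, on $\|\zeta\|\le T^\lambda$,
$$\big\|\Psi(\hat\beta+\epsilon\zeta)-\psi(\Omega^{-1/2}H_0\zeta)\big\|_{C^2}\prec\epsilon\,T^{C\lambda}.\tag{A.12}$$
The constant in the exponent depends only on $d$ and $p$.

On this set, $\psi$ stays at distance at least $T^{-3\lambda}$ from $0$ and $1$ for large $T$. For small $\lambda$, it follows that $\Psi\in(0,1)$ w.o.p. Since $\ell^{-1}(u)=c+\eta\cot(\pi u)$, the chain rule shows that $\ell^{-1}\circ\Psi$ differs from $\varrho(\Omega^{-1/2}H_0\zeta)$ by $O_\prec(\epsilon T^{C\lambda})$ in $C^2$, with a larger $C$. We fix $\lambda$ so that $C\lambda<1/10$.

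Thus $\ell^{-1}\circ\Psi$ is w.o.p. convex in the two-sided case and increasing in the one-sided case. The set in Step 5 of Algorithm 1 is its sublevel set at height $c+\eta\cot(\pi U)$, so taking the convex hull adds nothing. The point $\beta_0$ lies in the window w.o.p. Hence, w.o.p., $\beta_0\in\mathcal C_T$ if and only if $\Psi(\beta_0)\ge U$.

The height tends to $c_\alpha$ in probability, and $H_0(\beta_0-\hat\beta)/\epsilon=T^{1/2}\bar g(\beta_0)+o_p(1)$. This proves (2).

**Step 5: coverage.** Let $\bar\Psi$ be $\Psi(\beta_0)$ truncated to $[0,1]$, and zero when (5) is undefined. By Step 4, the coverage is $\mathbb E\bar\Psi+O(T^{-\infty})$, and (A.11) holds with $\bar\Psi$ on the left. All explicit terms in that equation have polynomially bounded $L^2$ norms. We may therefore take expectations, and Step 3 gives
$$|R_T|\le T^{o(1)}\big(\epsilon^{1+s(d-s)}+\epsilon^{N/2}\big).$$
Both $1+s(d-s)$ and $N/2$ exceed $d^2/4$. Hence $R_T=O(T^{-d^2/8})$. ∎

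### A.6. Proof of Proposition 5

Define $Z$ and $Z_N$ as above, but with $s=1$ and an integer $N>12A$. Put $h=T^{-1/3}$ and draw $\tilde\beta$ uniformly on $\hat\beta+[-2h,2h]^p$. In Step 5 of Algorithm 1, use
$$\Psi(b)=1-\alpha+Z_N(\hat\beta)+4^pK\Big(\frac{\tilde\beta-b}h\Big)\{Z_N(\tilde\beta)-Z_N(\hat\beta)\}.$$
Uniformly in $\tilde\beta$, the coefficients of $y-H_0\zeta$ and of $\hat\Omega-\Omega$ at $\gamma=\tilde\beta$ are $\prec T^{1/2}h^2=T^{-1/6}$. So (A.12) holds with $T^{-1/6}$ in place of $\epsilon$, and the conclusions of Step 4 follow.

Now take $b=\beta_0$. For $\|\gamma-b\|\le h$, we have $y\prec1$ and $\partial_\gamma y\prec T^{1/6}$, and the higher derivatives of $y$ are $\prec T^{1/2}$. Hence $\partial_\gamma^jZ_N\prec T^{|j|/4}$. Averaging over $\tilde\beta$ and using the vanishing moments of $K$ gives
$$\mathbb E[\Psi(\beta_0)\mid\text{data}]=1-\alpha+Z(\beta_0)+O_\prec(T^{-N/12}).$$
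Since $\mathbb EZ(\beta_0)=O(T^{-\infty})$, the argument of Step 5 yields $R_T=O(T^{-A})$. ∎
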